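# When the Logger Sees the State and the Record: A Sharp Threshold for Offline Reinforcement Learning in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline reinforcement learning (RL) in partially observable Markov decision processes (POMDPs) when the behavior policy, or logger, sees the latent state *and* everything that has been recorded. No recorded variable is then available as a negative control outcome, so existing guarantees for confounded POMDPs do not apply. We show that learnability is decided by two decay rates. Let $\rho_m$ bound how much entries more than $m$ steps old influence the logger. Let $\lambda_m$ measure how much they still reveal about the current state, given the newer entries. Under revealing observations and single-policy coverage, pessimistic maximum likelihood over a model class $\mathcal M$ competes with full-history policies. With $n$ episodes of length $H$, its suboptimality has order
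$$H^2\,\min_m\frac{\rho_m+\sqrt{\log|\mathcal M|/n}}{\lambda_m}.$$
We prove a lower bound that matches in $n$, $\log|\mathcal M|$ and both decay profiles. For geometric rates $\rho<\lambda$, the minimax rate is $n^{-(1-\log\lambda/\log\rho)/2}$. For $\rho\ge\lambda$, no amount of data suffices. For two-state POMDPs the threshold also holds model by model, and it is the forgetting rate of the Bayes filter.

## 1 Introduction

Offline RL seeks a good policy from logs of earlier decisions. In medicine and driving, those decisions are made by people who know more than the logs contain. A physician notices things that never reach the chart, and these affect both the treatment and its outcome. A POMDP whose logger has access to the latent state is a natural model of such confounded data.

Lu et al. (2023) gave the first guarantee for policy learning in this model. Like the work on policy evaluation that they build on, they use a logger that depends on the latent state *alone*. The current observation is then independent of the action given the state. This makes it a negative control outcome, and their identification rests on that fact. In their sepsis example, it means that the heart rate and blood pressure readings have no direct influence on the physician.

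A separate literature lets the logger read the whole record but denies it the latent state (Zhang and Jiang, 2025). Neither setting covers a logger that simply knows more than the learner. For such a logger, every recorded variable may either influence the action or be influenced by it. We ask:

*Can a near-optimal policy be learned when the logger sees the latent state and the entire record?*

The answer is yes if the logger forgets the past faster than the Bayes filter does, and in general no otherwise. We prove three results.

1. **Upper bound (Theorem 4.1).** Pessimism attains the rate in the abstract against every covered full-history policy. The bound is quadratic in $H$ and has no explicit dependence on the numbers of states, observations, actions or policies. A logger with finite memory gives the rate $n^{-1/2}$.
2. **Lower bound (Theorem 4.2).** The rate is minimax optimal for arbitrary decay profiles. With long records, consistent learning is possible if and only if $\inf_m\rho_m/\lambda_m=0$.
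3. **Individual models (Theorem 4.5).** For every regular two-state model, we determine up to constants how far policy values are left undetermined by infinite data. We also show that our information pattern cannot be enlarged to include the previous latent state. Doing so destroys identification in every regular model with $H\ge2$.

### 1.1 Overview of Techniques

**Exchanging the proxies.** We use the current observation as the negative control *action*, which the logger is free to read. We condition on the last $m$ entries and use the older entries as an approximate negative control *outcome*. A longer window makes this proxy more nearly valid but less informative. The minimum over $m$ reflects this tradeoff.

**Operators in place of value bridge functions.** A value bridge function of the remote past does not fit the usual backward recursion, because the law of the past changes with the policy. We instead build an operator that attaches a counterfactual outcome to the logged past. It recovers the data that would have been seen had one action been set by intervention. We then chain these one-step experiments. Working in $\ell_1$ keeps dimension factors out and incurs the factor $1/\lambda_m$ only once, which is what makes the threshold sharp.

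**Hiding confounding behind the filter.** A logger that can compute the posterior of the state can shift a fixed amount of state mass between two actions. A matching change of the outcome kernel makes the shift invisible. To do this, the logger needs a memory as long as that of the filter. This construction gives all our lower bounds.

### 1.2 Related Works

| | Logger sees latent state | Logger sees whole record | Policy optimization |
|---|:-:|:-:|:-:|
| Zhang and Jiang (2025) | ✗ | ✓ | ✗ |
| Shi et al. (2022); Bennett and Kallus (2024) | ✓ | ✗ | ✗ |
| Lu et al. (2023); Hong et al. (2024a,b) | ✓ | ✗ | ✓ |
| This work | ✓ | ✓ | ✓ |

*Table 1: Information available to the logger in representative works on offline POMDPs.*

**Confounded POMDPs.** Tennenholtz et al. (2020) brought the proxy method of W. Miao et al. (2018) to POMDPs. It was extended by Nair and Jiang (2021) and by the works in the middle rows of Table 1. Some variants let the logger read part of the observation, but they reserve a proxy with no effect on the action (Tennenholtz et al., 2020; R. Miao et al., 2022; Bennett and Kallus, 2024). Xu et al. (2023) assume an instrument instead. To our knowledge, no earlier guarantee lets the latent state and every recorded variable influence the action.

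**Proxies in time series.** Using lags as proxies under an exact Markov restriction is an established idea. The closest precedents are Deaner (2018), who conditions on a middle period to separate two blocks of a panel with a persistent confounder, and Hu and Shum (2012), who identify first-order Markov models by eigendecomposition. Our operator is related to the matrix diagonalized by Kuroki and Pearl (2014). We never diagonalize it, so we need no distinct eigenvalues. We also need no exact Markov restriction.

**Unconfounded POMDPs and pessimism.** Lemma 5.1 adapts the observable-operator argument of C. Jin et al. (2020), Liu et al. (2022) and Zhang and Jiang (2025). Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for history-dependent loggers without confounding. Forgetting is known to help planning and unconfounded evaluation (Golowich et al., 2023; Zhu and Lu, 2026), whereas here a forgetful filter hurts. Our algorithm is the likelihood form of pessimism (Y. Jin et al., 2021; Uehara and Sun, 2022), applied to the environment and logger jointly. What is new is the analysis and the lower bounds.

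## 2 Preliminaries

**Notations.** All spaces are finite. For an array, $\|\cdot\|_1$ is the sum of the absolute values of its entries. For a matrix $L$, $\|L\|$ is its largest absolute column sum. Applying $L$ along one index of an array multiplies $\|\cdot\|_1$ by at most $\|L\|$. Kernels are written as column-stochastic matrices. A matrix is *$c$-revealing* if it has a left inverse of norm at most $1/c$.

### 2.1 Episodic POMDP with a Prior Record

An episode starts with a prior record $\Gamma_0=(E_{1-T},\dots,E_0)$ and a latent state $S_1$, drawn from an arbitrary joint law $\mu$. Let $\mu_1$ be the law of $S_1$. The prior record generalizes the prior observation $O_0$ of Lu et al. (2023). It may be the earlier part of a patient's chart.

At step $h\in[H]$, the environment emits $O_h\sim\mathbb O_h(\cdot|S_h)$. After the action $A_h$, it draws $(R_h,S_{h+1})\sim\mathbb P_h(\cdot,\cdot|S_h,A_h)$, with $R_h\in[0,1]$. The entry $E_h=(O_h,A_h,R_h)$ is appended to the record, giving $\Gamma_h=(\Gamma_{h-1},E_h)$. The variables $S_{H+1}$ and $O_{H+1}$ take a single value. We call $Y_h=(R_h,O_{h+1})$ the outcome, and write $F_{h,a}(\cdot|s)$ for its law given $S_h=s$ and $A_h=a$.

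### 2.2 Offline Data Generation

The logger draws
$$A_h\sim\pi^b_h(\cdot\,|\,S_h,O_h,\Gamma_{h-1}).$$
A *model* is a tuple $M=(\mu,\mathbb O,\mathbb P,\pi^b)$. Different models may have different latent spaces. We write $\Pr_M$ for probabilities under the logger, $\mathcal P_M$ for the law of $\Gamma_H$, and $d_h^b$ for the law of $S_h$. The dataset consists of $n$ independent records from $\mathcal P_{M^\star}$, where $M^\star$ is unknown.

### 2.3 Learning Objective

A policy $\pi_h(a|o,\tau)$ may depend on the current observation and on the full history $\tau=(E_1,\dots,E_{h-1})$. Let $\Pi$ be the set of all such policies. Let $J_M(\pi)$ be the expected total reward, and let $d^\pi_h$ be the law of $S_h$ under $\pi$. With $\pi^\star$ maximizing $J_{M^\star}$ over $\Pi$, we aim to minimize
$$\mathrm{SubOpt}(\hat\pi)=J_{M^\star}(\pi^\star)-J_{M^\star}(\hat\pi).$$

## 3 Algorithm

We first show that models with similar logs have similar policy values. We then build a confidence region and optimize pessimistically over it.

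### 3.1 Policy Value Identification via the Remote Past

Fix $\alpha\in(0,1]$, nonincreasing sequences $\rho_m\ge0$ and $\lambda_m\in(0,1]$, and a block length $k\in\{1,2,\dots,\infty\}$. For $0\le m<T$, the *window* $X_{h,m}$ consists of the last $m$ entries of $\Gamma_{h-1}$. The *remote past* $W_{h,m}$ consists of the $k$ entries before the window, or all of them if there are fewer than $k$.

**Assumption 3.1 (Revealing observations).** Each $\mathbb O_h$ is $\alpha$-revealing.

**Assumption 3.2 (Fading memory).** For all $h,s,o,m$ and all records $\gamma,\gamma'$ that share their last $m$ entries,
$$\|\pi_h^b(\cdot|s,o,\gamma)-\pi_h^b(\cdot|s,o,\gamma')\|_1\le\rho_m .$$

This is the usual continuity condition for chains with infinite memory (Doeblin and Fortet, 1937). It does not restrict how the logger uses $S_h$ and $O_h$. Even $\rho_m\equiv0$ allows every logger of the form $\pi_h^b(a|s,o)$.

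**Assumption 3.3 (Persistence).** For all $h$, all $m<T$ and every window $x$ of positive probability, the matrix
$$U_x(w,s)=\Pr\nolimits_M(W_{h,m}=w\mid X_{h,m}=x,\ S_h=s)$$
is $\lambda_m$-revealing. Its columns range over the states with positive probability given $x$.

Assumption 3.1 and the case $m=0$ of Assumption 3.3 are quantitative counterparts of the two rank conditions that Lu et al. (2023) use for reactive policies. For larger $m$, persistence says that the filter has not yet forgotten the remote past. The next result gives sufficient conditions.

**Proposition 3.4.** Suppose that $E_{2-T},\dots,E_0$ are generated by additional steps of the form in Section 2, and that Assumption 3.2 holds at these steps too. Suppose that, for some $c,p,\lambda\in(0,1]$:

1. the matrix $\Pr_M(E_{h-1}=\cdot,\,S_h=\cdot)$ is $c$-revealing for $2-T\le h\le H$;
2. $\pi^b\ge p$, and for $2-T\le h<H$ and all $(o,a,r,\gamma)$, the matrix $B(s',s)=\mathbb O_h(o|s)\pi_h^b(a|s,o,\gamma)\mathbb P_h(r,s'|s,a)$ is invertible with $\|B\|\|B^{-1}\|\le1/\lambda$;
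3. $\sum_m\rho_m\lambda^{-m}\le cp/4$.

Then Assumption 3.3 holds for every $k$, with $\lambda_m=c\lambda^m/3$.

*Proof.* See Appendix D. ∎

Coverage will be required only of the comparator policy. Let $\bar\pi_h(a|o)$ be the maximum of $\pi_h(a|o,\tau)$ over histories $\tau$ such that $(\tau,o)$ has positive probability under $\pi$. It is zero if there is no such history. Put $\kappa_h(s,a)=\sum_o\mathbb O_h(o|s)\bar\pi_h(a|o)\le1$.

**Definition 3.5 (Partial coverage).** In a model $M$, let $C_S^\pi=\max_{h,s}d_h^\pi(s)/d_h^b(s)$, with $0/0=0$. Let $C_A^\pi\in[1,\infty]$ be the least number with the following property. For all $h$, $a$ and records $\gamma$ of positive probability, there is a matrix $q$ with $\|q\|\le C_A^\pi$ and
$$\sum_o q(s,o)\,\mathbb O_h(o|s')\,\pi_h^b(a|s',o,\gamma)=\kappa_h(s,a)\,\mathbf 1\{s=s'\}\qquad(s,s'\in\operatorname{supp}d_h^b).\tag{1}$$
Set $C^\pi=C_S^\pi C_A^\pi$.

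The matrix $q$ is a one-step importance weight. If the matrices $\mathbb O_h(o|s)\pi_h^b(a|s,o,\gamma)$ are $\beta$-revealing for the actions that $\pi$ uses, then $C_A^\pi\le1/\beta$. Other actions need never be logged. No density ratio of histories appears.

Let $\operatorname{dist}_m(M,M')$ be the maximum over $h$ of the $\ell_1$ distance between the laws of $(W_{h,m},X_{h,m},O_h,A_h,Y_h)$ in the two models. It is at most $\|\mathcal P_M-\mathcal P_{M'}\|_1$.

**Theorem 3.6 (Stable identification).** Let $M$ and $M'$ satisfy Assumptions 3.1–3.3. For every $\pi\in\Pi$ and $m<T$, with $C^\pi$ computed in $M$ only,
$$|J_M(\pi)-J_{M'}(\pi)|\le\frac{5H^2C^\pi}{\alpha^2\lambda_0}\cdot\frac{\operatorname{dist}_m(M,M')+\rho_m}{\lambda_m}.$$

*Proof.* See Section 5 and Appendix A. ∎

The mechanism is easiest to see when $\rho_0=0$ and all matrices are square and invertible. Let $P$, $P_a$ and $P_{a,y}$ be the matrices indexed by $(w,o)$ with entries $\Pr(w,o)$, $\Pr(w,o,a)$ and $\Pr(w,o,a,y)$. With $j(w,s)=\Pr(w,s)$, we have
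$$P_{a,y}P_a^{-1}P=j\,\operatorname{diag}\big(F_a(y|\cdot)\big)\,\mathbb O^\top .$$
The left side is observable. The right side is the joint law of the past, the observation and the outcome when the action is set to $a$.

### 3.2 Policy Evaluation with Uncertainty Quantification

Let $\mathcal M$ be a finite class of models, and let $\ell(M)=\sum_{i=1}^n\log\mathcal P_M(\Gamma_H^i)$. Define
$$\mathrm{CR}(\xi)=\Big\{M\in\mathcal M:\ \ell(M)\ge\max_{M'\in\mathcal M}\ell(M')-\xi\Big\},\qquad \hat J(\pi)=\inf_{M\in\mathrm{CR}(\xi)}J_M(\pi).\tag{2}$$

### 3.3 Policy Optimization

> **Algorithm 1 (Pessimistic maximum likelihood).**
> 1. Input the dataset, the class $\mathcal M$ and the parameter $\xi$.
> 2. Form $\mathrm{CR}(\xi)$ and $\hat J$ by (2).
> 3. Output $\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi)$.

The algorithm does not choose a window. The length $m$ appears only in the analysis.

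## 4 Theoretical Results

Our bounds are stated through the function
$$\mathfrak r(\epsilon)=\min\Big\{1,\ \min_{0\le m<T}\frac{\rho_m+\epsilon}{\lambda_m}\Big\}.$$

**Theorem 4.1 (Suboptimality).** Suppose that $M^\star\in\mathcal M$ and that every model in $\mathcal M$ satisfies Assumptions 3.1–3.3. Set $\xi=\log(2|\mathcal M|/\delta)$. With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$,
$$J_{M^\star}(\pi)-J_{M^\star}(\hat\pi)\le\frac{18H^2C^\pi}{\alpha^2\lambda_0}\;\mathfrak r\Big(\sqrt{\xi/n}\Big),$$
where $C^\pi$ is computed in $M^\star$.

Taking $\pi=\pi^\star$ bounds $\mathrm{SubOpt}(\hat\pi)$. The next theorem shows that $\mathfrak r$ cannot be improved.

**Theorem 4.2 (Lower bound).** If $k=\infty$, let $K=8$. Otherwise, let $K$ satisfy $2\sum_{m\le j<T}\lambda_j\le K\lambda_m$ for all $m<T$. Suppose that $\lambda_0\le1/(2K)$. For all $n,d,H\ge1$ there is a class of $2^d$ models with the following properties.

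1. Every model satisfies Assumptions 3.1–3.3 with $\alpha=1/2$, and has $C^\pi\le8$ for all $\pi$.
2. For every algorithm, there is a model in the class under which, with probability at least $1/4$,
$$\mathrm{SubOpt}(\hat\pi)\ge\frac{\mathfrak r\big(\sqrt{d/n}\big)}{8000K}.$$

*Proof.* See Appendix B. ∎

Now fix $H$, $\alpha\le1/2$, a coverage bound of at least 8, a class size of at least 2, and $\delta<1/4$. Fix also $K$ and $\lambda_0\le1/(2K)$. The two theorems show that the minimax suboptimality at confidence $1-\delta$ is $\Theta(\mathfrak r(n^{-1/2}))$.

**Corollary 4.3 (Threshold and rates).** In this setting, the minimax suboptimality tends to zero as $n,T\to\infty$ if and only if $\inf_m\rho_m/\lambda_m=0$. If $\lambda_m=\lambda_0\lambda^m$ with $\lambda\in(0,1)$, its order is as follows.

| Logger | Minimax suboptimality |
|---|---|
| arbitrary dependence on the last $m_0<T$ entries only | $\min\{1,\ \lambda^{-m_0}n^{-1/2}\}$ |
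| $\rho_m\asymp\rho^m$ with $0<\rho<\lambda$, and $T>1+\frac{\log n}{2\log(1/\rho)}$ | $n^{-\frac12\left(1-\frac{\log\lambda}{\log\rho}\right)}$ |
| $\rho_m\asymp\rho^m$ with $\rho\ge\lambda$ | $1$ |

*Proof.* See Appendix B. ∎

Thus the sample complexity is exponential in the memory of the logger. The memory of the target policy enters only through the one-step coefficient $C^\pi$.

### 4.1 Case Study: Tabular POMDPs with an Unmodeled Logger

The threshold does not depend on having a finite class of loggers. Suppose that $k<\infty$ and that every entry takes at most $N$ values. Fix $m<T$ and put
$$\epsilon_n=\sqrt{N^{m+k+2}/n}+\sqrt{2\log(H/\delta)/n}.$$
Replace $\mathrm{CR}(\xi)$ by the set of *all* models satisfying Assumptions 3.1–3.3 whose law of $(W_{h,m},X_{h,m},O_h,A_h,Y_h)$ is within $\ell_1$ distance $\epsilon_n$ of the empirical law for every $h$.

**Corollary 4.4.** If $M^\star$ satisfies Assumptions 3.1–3.3, then with probability at least $1-\delta$,
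$$\mathrm{SubOpt}(\hat\pi)\le\frac{5H^2C^{\pi^\star}}{\alpha^2\lambda_0}\cdot\frac{2\epsilon_n+\rho_m}{\lambda_m}.$$
For geometric profiles with $\rho<\lambda$, take $m=\lfloor\log n/\log(N/\rho^2)\rfloor$. Provided $m<T$, the bound has order $n^{-\log(\lambda/\rho)/\log(N/\rho^2)}$.

*Proof.* See Appendix B. ∎

Theorem 4.2 with $d=1$ shows that $\rho<\lambda$ remains necessary. We do not claim that this tabular exponent is optimal.

### 4.2 Case Study: The Threshold for a Single Model

Suppose that the logger really does use only the latent state, as in Lu et al. (2023), but that the analyst is only willing to assume fading memory. What do the logs determine?

Call $M$ *$(\alpha,p)$-regular* if the following conditions hold.

- Its logger has the form $\pi_h^b(a|s)$, there are at least two actions, and Assumption 3.1 holds.
- Every prior record has positive probability. All entries of $\mathbb O_h$, $\mathbb P_h$, $\pi_h^b$ and $\Pr_M(S_1|\Gamma_0)$ are at least $p$.
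- For each $h$, some fixed action sequence has expected returns from step $h$ that differ by at least $p$ between two states.

Let $\operatorname{rad}(M)$ be the supremum of $|J_M(\pi)-J_{M'}(\pi)|$ over $\pi\in\Pi$ and over models $M'$ with $\mathcal P_{M'}=\mathcal P_M$. Here $M'$ has the same latent space $\mathcal S$ and satisfies Assumptions 3.1 and 3.2. Persistence is not assumed.

Let $b_h(\gamma)=\Pr_M(S_h=\cdot\,|\,\Gamma_{h-1}=\gamma)$ be the Bayes filter. Define
$$\overline\Lambda_{h,m}=\max\|b_h(\gamma)-b_h(\gamma')\|_1,\qquad \underline\Lambda_{h,m}=\max\big\|[b_h(\gamma_1),\dots,b_h(\gamma_{|\mathcal S|})]^{-1}\big\|^{-1}.$$
Both maxima are over records that share their last $m$ entries, and a singular matrix contributes zero. Below, a ratio with zero denominator is $+\infty$.

**Theorem 4.5.** Let $M$ be $(\alpha,p)$-regular.

(i) We have
$$\frac{p^4}{6}\min\Big\{1,\ \max_h\min_m\frac{\rho_m}{\overline\Lambda_{h,m}}\Big\}\le\operatorname{rad}(M)\le\frac{4H^2}{\alpha^3p}\max_h\min_m\frac{\rho_m}{\underline\Lambda_{h,m}}.$$
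If $|\mathcal S|=2$, then $\underline\Lambda_{h,m}\ge\overline\Lambda_{h,m}/4$. In that case the lower bound is tight up to a factor depending only on $(H,\alpha,p)$.

(ii) Suppose that $H\ge2$ and that loggers may depend on $(S_{h-1},E_{h-1},S_h,O_h)$. Then some model with the same emissions and the same law of the record changes a policy value by at least $p^4/6$.

*Proof.* See Appendix C. ∎

Part (i) also shows that a restriction on memory is needed in every regular model. Unrestricted memory corresponds to $\rho_m\equiv2$, and then $\operatorname{rad}(M)\ge p^4/6$.

## 5 Proof Sketches

The upper bounds follow from three lemmas, which are proved in Appendix A. Primes mark quantities in $M'$. We use $s$ for states of $M$ and $t$ for states of $M'$.

Let $L_h$ be a left inverse of $\mathbb O_h'$ with $\|L_h\|\le1/\alpha$. The matrix $G_h=L_h\mathbb O_h$ translates states of $M$ into signed combinations of states of $M'$. Define the one-step discrepancy, a vector indexed by outcomes, by
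$$\Delta_h(s,o,a)=\sum_tG_h(t,s)\,\mathbb O_h'(o|t)F'_{h,a}(\cdot|t)-\mathbb O_h(o|s)F_{h,a}(\cdot|s).$$
Call weights $\nu_h(a|s,o)$ *admissible* if $0\le\nu_h(a|s,o)\le\bar\pi_h(a|o)$ and $\sum_a\nu_h(a|s,o)\le1$.

**Lemma 5.1 (Value decomposition).** Let $M'$ satisfy Assumption 3.1. For each $\pi\in\Pi$ there are admissible weights such that
$$|J_M(\pi)-J_{M'}(\pi)|\le\frac H\alpha\Big(\|\mathbb O_1\mu_1-\mathbb O_1'\mu_1'\|_1+\sum_{h=1}^H\sum_{s,o,a}d_h^\pi(s)\nu_h(a|s,o)\|\Delta_h(s,o,a)\|_1\Big).$$

The second lemma is the main step.

**Lemma 5.2 (One-step deconfounding).** Let $M$ and $M'$ satisfy Assumptions 3.1–3.3. For all $h$, all $m<T$ and all admissible weights,
$$\sum_{s,o,a}d_h^b(s)\nu_h(a|s,o)\|\Delta_h(s,o,a)\|_1\le\frac{4C_A^\pi}{\alpha\lambda_0}\cdot\frac{\operatorname{dist}_m(M,M')+\rho_m}{\lambda_m}.$$

The third lemma is standard.

**Lemma 5.3 (Validity and accuracy).** Let $M^\star\in\mathcal M$ and $\xi=\log(2|\mathcal M|/\delta)$. With probability at least $1-\delta$, we have $M^\star\in\mathrm{CR}(\xi)$, and every $M\in\mathrm{CR}(\xi)$ satisfies $\|\mathcal P_M-\mathcal P_{M^\star}\|_1\le\sqrt{12\xi/n}$.

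*Proof of Theorem 3.6.* In Lemma 5.1, the first term is at most $\operatorname{dist}_m(M,M')$, and $d_h^\pi\le C_S^\pi d_h^b$. Apply Lemma 5.2 at each step, and use $C^\pi\ge1$ and $\alpha,\lambda_0,\lambda_m\le1$. ∎

*Proof of Theorem 4.1.* On the event of Lemma 5.3, $J_{M^\star}(\hat\pi)\ge\hat J(\hat\pi)\ge\hat J(\pi)$. Hence
$$J_{M^\star}(\pi)-J_{M^\star}(\hat\pi)\le\sup_{M'\in\mathrm{CR}(\xi)}|J_{M^\star}(\pi)-J_{M'}(\pi)|.\tag{3}$$
Apply Theorem 3.6 with $M=M^\star$ and minimize over $m$. Finally, $5\sqrt{12}\le18$, and the left side of (3) never exceeds $H$. ∎

## 6 Conclusion

Offline RL in confounded POMDPs does not require a logger that ignores the observations. It requires that old entries lose their influence on the logger faster than they lose their information about the state. These two rates determine the minimax suboptimality.

Our analysis has limits. It is model-based, unlike that of Lu et al. (2023), and Algorithm 1 is not computationally efficient. We have not determined the optimal dependence on $H$, $\alpha$, $\lambda_0$ and $C^\pi$, or the optimal exponent for an unmodeled logger.

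## References

- Bennett, A. and Kallus, N. (2024). Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. *Operations Research*.
- Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.
- Doeblin, W. and Fortet, R. (1937). Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2023). Planning and learning in partially observable systems via filter stability. *STOC*.
- Hong, M., Qi, Z. and Xu, Y. (2024a). A policy gradient method for confounded POMDPs. *ICLR*.
- Hong, M., Qi, Z. and Xu, Y. (2024b). Model-based reinforcement learning for confounded POMDPs. *ICML*.
- Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics*.
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
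- Jin, C., Kakade, S., Krishnamurthy, A. and Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*.
- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Lu, M., Min, Y., Wang, Z. and Yang, Z. (2023). Pessimism in the face of confounders: Provably efficient offline reinforcement learning in partially observable Markov decision processes. *ICLR*. arXiv:2205.13589.
- Luo, Y. et al. (2026). Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.
- Miao, R., Qi, Z. and Zhang, X. (2022). Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. *NeurIPS*.
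- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Nair, Y. and Jiang, N. (2021). A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502.
- Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
- Tennenholtz, G., Mannor, S. and Shalit, U. (2020). Off-policy evaluation in partially observable environments. *AAAI*.
- Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Xu, Y., Zhu, J., Shi, C., Luo, S. and Song, R. (2023). An instrumental variable approach to confounded off-policy evaluation. *ICML*.
- Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*.
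- Zhu, Y. and Lu, Y. (2026). A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191.

## Appendix A: Proof of Lemmas in Section 5

### A.1 Proof of Lemma 5.1

For an entry $e=(o,a,r)$, let $B_h(e)$ be the matrix with $(s',s)$ element $\mathbb O_h(o|s)\mathbb P_h(r,s'|s,a)$. Put $f_1=\mu_1$ and $f_{h+1}(\tau,e)=B_h(e)f_h(\tau)$. Let $\pi(\tau)$ be the product of the action probabilities along $\tau$. Under $\pi$, the joint probability of the history $\tau$ and the state $S_h$ is $\pi(\tau)f_h(\tau)$.

Let $\tilde\pi_h(a|o,\tau)$ equal $\pi_h(a|o,\tau)$ if $(\tau,o)$ has positive probability under $\pi$ in $M$, and zero otherwise. Then $\tilde\pi(\tau)f_h(\tau)=\pi(\tau)f_h(\tau)$. Define $\nu_h$ by
$$d_h^\pi(s)\nu_h(a|s,o)=\sum_\tau\tilde\pi(\tau)f_h(\tau)(s)\,\tilde\pi_h(a|o,\tau),$$
with $\nu_h=0$ where $d_h^\pi(s)=0$. These weights are averages of $\tilde\pi_h$, so they are admissible.

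Let $\mathrm{err}_h=\sum_\tau\tilde\pi(\tau)\|f_h'(\tau)-G_hf_h(\tau)\|_1$. Since $L_1\mathbb O_1'=I$, we have $\mathrm{err}_1\le\|\mathbb O_1'\mu_1'-\mathbb O_1\mu_1\|_1/\alpha$. Similarly,
$$f'_{h+1}-G_{h+1}f_{h+1}=B_h'(e)(f_h'-G_hf_h)+L_{h+1}\big[\mathbb O'_{h+1}B_h'(e)G_h-\mathbb O_{h+1}B_h(e)\big]f_h .$$
For every vector $v$, $\sum_e\tilde\pi_h(a|o,\tau)\|B_h'(e)v\|_1\le\|v\|_1$. Column $s$ of the bracket is the part of $\Delta_h(s,o,a)$ with reward $r$. Therefore
$$\mathrm{err}_{h+1}\le\mathrm{err}_h+\frac1\alpha\sum_{s,o,a}d_h^\pi(s)\nu_h(a|s,o)\|\Delta_h(s,o,a)\|_1 .$$

At the last step, $f_{H+1}$ is a scalar and $G_{H+1}=1$. The total variation distance between the two trajectory laws under $\pi$ is $\sum_\tau\pi(\tau)\big(f_{H+1}(\tau)-f'_{H+1}(\tau)\big)_+$. Only trajectories of positive probability in $M$ contribute, and on these $\pi=\tilde\pi$. So this distance is at most $\mathrm{err}_{H+1}$. Returns lie in $[0,H]$, and the lemma follows. ∎

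### A.2 Proof of Lemma 5.2

Fix $h$ and $m$, and drop the corresponding subscripts on variables and kernels. Put $\epsilon=\operatorname{dist}_m(M,M')$ and $j_x(w,s)=\Pr_M(W=w,X=x,S=s)$. Define $j'_x(w,t)$ in the same way.

**Step 1: The operator.** Let $U_x'^{+}$ be the left inverse given by Assumption 3.3 for $M'$. For a vector $v$ indexed by $w$, define
$$(\mathcal T_{x,a}v)(w,y)=\sum_t(U_x'^+v)(t)\,U_x'(w,t)\,F_a'(y|t).$$
If $x$ has probability zero in $M'$, the sum is empty. For every state $t$,
$$\mathcal T_{x,a}\,j_x'(\cdot,t)=j_x'(\cdot,t)\otimes F_a'(\cdot|t).\tag{4}$$
Moreover,
$$\sum_y|(\mathcal T_{x,a}v)(w,y)|\le\sum_t|(U_x'^+v)(t)|\,U_x'(w,t).\tag{5}$$
The right side of (5) does not depend on $a$, and its sum over $w$ is at most $\|v\|_1/\lambda_m$. We measure the failure of (4) in $M$ by
$$D_{x,a,s}=\mathcal T_{x,a}\,j_x(\cdot,s)-j_x(\cdot,s)\otimes F_a(\cdot|s).$$
This array vanishes if $\Pr_M(X=x,S=s)=0$.

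**Step 2: Freezing the logger.** For each $x$, choose a record $\gamma_x$ that ends in $x$. Choose it with positive probability in $M$ whenever $x$ has positive probability. Put
$$N_{x,a}(o,s)=\mathbb O(o|s)\pi^b(a|s,o,\gamma_x),\qquad p_{x,a}(w,o,y)=\sum_sj_x(w,s)N_{x,a}(o,s)F_a(y|s),$$
and define $p'_{x,a}$ likewise in $M'$.

The array $p$ is the law of $(W,X,O,A,Y)$ when the logger at this step is shown $\gamma_X$ in place of the actual record. By Assumption 3.2, it is within $\ell_1$ distance $\rho_m$ of the actual law. The same holds for $p'$. Hence
$$\sum_{x,a}\|p_{x,a}-p'_{x,a}\|_1\le\epsilon+2\rho_m .$$

**Step 3: Bounding the residuals.** For an array $z(w,o,y)$, define
$$(\Phi_{x,a}z)(\cdot,o,\cdot)=\mathcal T_{x,a}\Big(\sum_yz(\cdot,o,y)\Big)-z(\cdot,o,\cdot).$$
This linear map has norm at most $1+1/\lambda_m\le2/\lambda_m$. By (4), $\Phi_{x,a}p'_{x,a}=0$. By the definition of $D$,
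$$(\Phi_{x,a}p_{x,a})(\cdot,o,\cdot)=\sum_sN_{x,a}(o,s)D_{x,a,s}.$$
For $x$ of positive probability in $M$, apply along the index $o$ the matrix $q$ that (1) provides for $(a,\gamma_x)$. The result is the array $(\kappa(s,a)D_{x,a,s})_s$. Summing over $x$ and $a$ gives
$$\sum_{x,a,s}\kappa(s,a)\|D_{x,a,s}\|_1\le\frac{2C_A^\pi(\epsilon+2\rho_m)}{\lambda_m}.\tag{6}$$

**Step 4: Removing the logger.** Let $u_x(w,o)=\Pr_M(w,x,o)-\Pr_{M'}(w,x,o)$, so that $\sum_x\|u_x\|_1\le\epsilon$. Since $G=L\mathbb O$ and $L\mathbb O'=I$,
$$\sum_sj_x(w,s)G(t,s)=j_x'(w,t)+\big(Lu_x(w,\cdot)\big)(t).$$
By (4) and the definition of $D$,
$$\sum_tj_x'(w,t)\mathbb O'(o|t)F_a'(y|t)-\sum_sj_x(w,s)\mathbb O(o|s)F_a(y|s)=-\big(\mathcal T_{x,a}u_x(\cdot,o)\big)(w,y)+\sum_s\mathbb O(o|s)D_{x,a,s}(w,y).$$
Combining these two identities with (5) yields
$$\Big\|\sum_sj_x(w,s)\Delta(s,o,a)\Big\|_1\le g(w,x,o)+\sum_s\mathbb O(o|s)\|D_{x,a,s}(w,\cdot)\|_1,\tag{7}$$
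where
$$g(w,x,o)=\sum_t\big|(Lu_x(w,\cdot))(t)\big|\,\mathbb O'(o|t)+\sum_t\big|(U_x'^+u_x(\cdot,o))(t)\big|\,U_x'(w,t).$$
The function $g$ does not depend on $a$, and $\|g\|_1\le\epsilon/\alpha+\epsilon/\lambda_m$.

**Step 5: Isolating each state.** The block $W_{h,0}$ is a function of $(W,X)$. So Assumption 3.3 for $M$, with an empty window, gives a matrix $V$ with $\|V\|\le1/\lambda_0$ and
$$\sum_{w,x}V(s;w,x)\,j_x(w,s')=d^b(s)\,\mathbf 1\{s=s'\}.$$
It follows that
$$d^b(s)\Delta(s,o,a)=\sum_{w,x}V(s;w,x)\sum_{s'}j_x(w,s')\Delta(s',o,a).$$
Take norms, multiply by $\nu(a|s,o)$, sum over $(s,o,a)$, and insert (7). For the first term of (7) use $\sum_a\nu\le1$. For the second use $\nu\le\bar\pi$. The left side of the lemma is then at most
$$\frac1{\lambda_0}\Big(\|g\|_1+\sum_{x,a,s}\kappa(s,a)\|D_{x,a,s}\|_1\Big).$$
By (6), this is at most $4C_A^\pi(\epsilon+\rho_m)/(\alpha\lambda_0\lambda_m)$. ∎

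### A.3 Proof of Lemma 5.3

Let $Z_M=e^{\ell(M)-\ell(M^\star)}$ and $a_M=\sum_\gamma\sqrt{\mathcal P_M(\gamma)\mathcal P_{M^\star}(\gamma)}$. Then $\mathbb EZ_M\le1$ and $\mathbb E\sqrt{Z_M}=a_M^n$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all $M\in\mathcal M$ satisfy
$$Z_M\le e^\xi\qquad\text{and}\qquad\sqrt{Z_M}\le e^\xi a_M^n .$$
The first inequality gives $M^\star\in\mathrm{CR}(\xi)$. For $M\in\mathrm{CR}(\xi)$ we have $Z_M\ge e^{-\xi}$, so the second gives $a_M^2\ge e^{-3\xi/n}\ge1-3\xi/n$. By Cauchy–Schwarz, $\|\mathcal P_M-\mathcal P_{M^\star}\|_1^2\le4(1-a_M^2)\le12\xi/n$. ∎

## Appendix B: Proof of Theorem 4.2 and the Corollaries

### B.1 Proof of Theorem 4.2

It suffices to take $H=1$. Further steps can be given a single state, zero reward and a uniform logger.

**Coefficients.** We need numbers $c_0,\dots,c_{T-1}\ge0$ such that, for all $m<T$,
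$$\max_{m\le j<\min(m+k,T)}c_j\ge2\lambda_m,\qquad\sum_{j\ge m}c_j\le K\lambda_m .\tag{8}$$
For finite $k$, take $c_j=2\lambda_j$. For $k=\infty$, round $\lambda_j$ up to an integer power of two, $\bar\lambda_j$. Take $c_j=2\bar\lambda_j$ if $j=T-1$ or $\bar\lambda_{j+1}<\bar\lambda_j$, and $c_j=0$ otherwise. The nonzero $c_j$ with $j\ge m$ are distinct powers of two, and the largest is $2\bar\lambda_m$. Their sum is therefore at most $4\bar\lambda_m\le8\lambda_m$.

Put $\epsilon=\sqrt{d/n}$ and $\eta=\mathfrak r(\epsilon)/(2000K)$. Since $K\ge2$, we have $\eta\le1/4000$. Let $m_*$ be the first $m<T$ with $\rho_m\le\epsilon$, or $T$ if there is none. By the definition of $\mathfrak r$,
$$\eta K\lambda_m\le\frac{\rho_m}{1000}\ \text{ for }m<m_*,\qquad \eta K\lambda_{m_*}\le\frac{\epsilon}{1000}\ \text{ if }m_*<T.\tag{9}$$

**Construction.** A context $i$ is drawn uniformly from $[d]$. It is included in the state, the observation and every prior entry. Apart from the context, the entries $E_{-j}$ are independent uniform signs $\zeta_j$. Put $\theta_m=\sum_{j<m}c_j\zeta_j$, so that $|\theta_m|\le1/2$.

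The state and observation carry signs $s$ and $o$ with
$$\Pr(s|\Gamma_0)=\frac{1+s\theta_T}{2},\qquad\mathbb O(o|s)=\frac{2+so}{4}.$$
Let $b_\theta(s|o)$ be the posterior of $s$ when its prior mean is $\theta$. Then
$$\frac1{b_\theta(s|o)}=1+\frac{(1-s\theta)(2-so)}{(1+s\theta)(2+so)}.$$
On $[-1/2,1/2]$, this function of $\theta$ is at most 10 and is 24-Lipschitz.

Actions are signs and rewards are binary. For $\sigma\in\{\pm1\}^d$, define $M_\sigma$ by
$$\Pr(R=1\,|\,i,s,a)=\frac12+\frac s4+\sigma_i\eta a,\qquad\pi^b(a\,|\,i,s,o,\gamma)=\frac12-\frac{\sigma_i\eta\,a\,s}{b_{\theta_{m_*}}(s|o)}.$$

**The assumptions hold.** All matrices below are block diagonal over contexts, so it suffices to treat one block.

*Revealing observations.* The emission matrix has an inverse of norm 2.

*Coverage.* We have $C_S^\pi=1$. The matrix $\mathbb O(o|s)\pi^b(a|i,s,o,\gamma)$ differs from $\mathbb O/2$ by at most $10\eta\le1/8$ in norm. So its inverse has norm at most 8, and $C^\pi\le8$.

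*Fading memory.* For $m\ge m_*$, the logger is determined by the last $m$ entries. For $m<m_*$, two records sharing these entries have values of $\theta_{m_*}$ within $2K\lambda_m$ of each other. The action laws then differ by at most $96\eta K\lambda_m$, which is at most $\rho_m$ by (9).

*Persistence.* By (8), the remote past contains a sign $\zeta_j$ with $c_j\ge2\lambda_m$. Given the window and the state, its mean is $sc_j/(1+s\theta_m)$. So the channel from $s$ to $\zeta_j$ has determinant $c_j/(1-\theta_m^2)\ge2\lambda_m$. A $2\times2$ stochastic matrix has an inverse of norm at most $2/|\det|$. Composing this inverse with the marginalization onto $\zeta_j$ gives a left inverse of norm at most $1/\lambda_m$.

**The models are hard to distinguish.** Suppose first that the logger used $\theta_T$ in place of $\theta_{m_*}$. Given $(\Gamma_0,o)$, the pair $(s,a)$ would then have probability $\frac12b_{\theta_T}(s|o)-\sigma_i\eta as$. With $\bar s=\sum_ss\,b_{\theta_T}(s|o)$, summing over $s$ gives
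$$\Pr(a,R=1|\Gamma_0,o)=\frac14+\frac{\bar s}8,\qquad\Pr(a,R=0|\Gamma_0,o)=\frac14-\frac{\bar s}8 .$$
These probabilities do not depend on $\sigma$, and each is at least $1/8$.

Using $\theta_{m_*}$ changes each of them by at most $24\eta|\theta_T-\theta_{m_*}|$. This is at most $12\eta$, so each probability stays above $1/9$. By (8) and (9), it is also at most $0.024\,\epsilon$.

Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. Bounding KL divergence by $\chi^2$ divergence,
$$\mathrm{KL}\big(\mathcal P_{M_\sigma}^{\otimes n}\,\big\|\,\mathcal P_{M_{\sigma'}}^{\otimes n}\big)\le\frac nd\cdot4\cdot9\cdot(0.048\,\epsilon)^2<\frac18 .$$
By Pinsker's inequality, the two laws of the dataset are within $1/4$ in total variation.

**Conclusion.** Let $\bar a_i\in[-1,1]$ be the mean action of $\hat\pi$ in context $i$. The optimal action there is $\sigma_i$, so
$$\mathrm{SubOpt}(\hat\pi)=\frac\eta d\sum_i(1-\sigma_i\bar a_i).$$
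For each pair $\sigma,\sigma'$ as above, the two expectations of the $i$th summand add up to at least $2-2\cdot\frac14$. Averaging over $\sigma$ shows that some model has $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge3\eta/4$. Since $\mathrm{SubOpt}(\hat\pi)\le2\eta$, it is at least $\eta/4$ with probability at least $2/7$. ∎

### B.2 Proof of Corollary 4.3

As $n,T\to\infty$, $\mathfrak r(n^{-1/2})$ decreases to $\min\{1,\inf_m\rho_m/\lambda_m\}$. This gives the first claim and the last row. The first row is the case where $\rho_m=2$ for $m<m_0$ and $\rho_m=0$ otherwise.

For the second row, put $\vartheta=\log\lambda/\log\rho\in(0,1)$. For every $m$,
$$\rho^m+n^{-1/2}\ge\rho^{m\vartheta}n^{-(1-\vartheta)/2}=\lambda^mn^{-(1-\vartheta)/2}.$$
The choice $m=\lceil\log n/(2\log(1/\rho))\rceil$ attains this up to a constant factor. ∎

### B.3 Proof of Corollary 4.4

Each empirical law has at most $N^{m+k+2}$ cells, so its expected $\ell_1$ error is at most $\sqrt{N^{m+k+2}/n}$. By McDiarmid's inequality and a union bound over $h$, $M^\star$ lies in the region with probability at least $1-\delta$. Every $M'$ in the region then has $\operatorname{dist}_m(M^\star,M')\le2\epsilon_n$. Apply (3) and Theorem 3.6. For the stated $m$ we have $\sqrt{N^m/n}\le\rho^m$, so the bound has order $(\rho/\lambda)^m$. ∎

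## Appendix C: Proof of Theorem 4.5

### C.1 The Lower Bound and Part (ii)

Fix $h$. Regularity provides an action sequence and two states $s_1,s_2$. Extend the sequence arbitrarily to the earlier steps and call the resulting policy $\pi$. Let $Q(s)$ be its expected return from $S_h=s$, and let $v=e_{s_1}-e_{s_2}$. Then $|Q^\top v|\ge p$. Let $a_+$ be the action of $\pi$ at step $h$, and let $a_-$ be another action.

Let $b(\cdot|\gamma,o)$ be the law of $S_h$ given $\Gamma_{h-1}=\gamma$ and $O_h=o$. The entries of $b_h(\gamma)$ are at least $p$. Hence
$$\frac1{b(s|\gamma,o)}=\frac{\sum_{s'}b_h(\gamma)(s')\mathbb O_h(o|s')}{b_h(\gamma)(s)\,\mathbb O_h(o|s)}$$
is at most $p^{-2}$, and it is $2p^{-3}$-Lipschitz in $b_h(\gamma)$ with respect to $\|\cdot\|_1$.

Put $\eta=\frac{p^3}4\min\{1,\min_m\rho_m/\overline\Lambda_{h,m}\}$ and $u_\pm(s)=1/\pi_h^b(a_\pm|s)$. Define $M'$ by changing only step $h$:
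$$\pi'^{\,b}_h(a_\pm|s,o,\gamma)=\pi_h^b(a_\pm|s)\pm\frac{\eta\,v(s)}{b(s|\gamma,o)},\qquad\mathbb P'_h(\cdot|\cdot,a_\pm)=\mathbb P_h(\cdot|\cdot,a_\pm)\,(I\pm\eta vu_\pm^\top)^{-1}.$$

*This is a valid model.* The logger's probabilities change by at most $\eta/p^2<p$. Over records sharing $m$ entries, its action laws differ by at most $4\eta p^{-3}\overline\Lambda_{h,m}\le\rho_m$. For the kernel,
$$(I\pm\eta vu_\pm^\top)^{-1}=I\mp\frac{\eta vu_\pm^\top}{1\pm\eta u_\pm^\top v},$$
and the denominator lies in $[1/2,3/2]$. Column sums are preserved because the entries of $v$ sum to zero. Each entry of the kernel changes by at most $2\eta/p<p$.

*The logs are unchanged.* Given $(\gamma,o)$, let $z_\pm(s)=b(s|\gamma,o)\pi_h^b(a_\pm|s)$ be the probability of $(S_h,A_h)=(s,a_\pm)$ in $M$. Since $u_\pm^\top z_\pm=1$, the corresponding vector in $M'$ is
$$z_\pm\pm\eta v=(I\pm\eta vu_\pm^\top)z_\pm .$$
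The new kernel cancels this factor. So the law of $(\Gamma_h,S_{h+1})$ is unchanged, and $\mathcal P_{M'}=\mathcal P_M$.

*The value changes.* Since $u_+^\top d_h^\pi\ge1$,
$$|J_{M'}(\pi)-J_M(\pi)|=\frac{\eta\,|Q^\top v|\;u_+^\top d_h^\pi}{1+\eta u_+^\top v}\ge\frac{2p\eta}3 .$$
Maximizing over $h$ gives the lower bound.

For part (ii), take $h\ge2$ and $\eta=p^3/4$. Replace $b(\cdot|\gamma,o)$ by the law of $S_h$ given $(S_{h-1},E_{h-1},O_h)$. This is also its law given $(S_{h-1},\Gamma_{h-1},O_h)$, and its entries are at least $p^2$. The same cancellation holds conditionally on $(S_{h-1},\Gamma_{h-1},O_h)$, and the value changes by at least $p^4/6$.

### C.2 The Upper Bound

Put $\eta=\max_h\min_m\rho_m/\underline\Lambda_{h,m}$. If $\eta>\alpha p/2$, the claimed bound exceeds $H$, so assume $\eta\le\alpha p/2$. Let $M'$ be as in the definition of $\operatorname{rad}(M)$. Fix $h$, a minimizing $m$, and records $\gamma_1,\dots,\gamma_{|\mathcal S|}$ attaining $\underline\Lambda_{h,m}$. We drop the subscript $h$.

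The two models give $O_h$ the same conditional law, so $\mathbb O'b'(\gamma_i)=\mathbb Ob(\gamma_i)$. Hence $b'(\gamma_i)=Gb(\gamma_i)$. The vectors $b(\gamma_i)$ form a basis, so $\mathbb O'G=\mathbb O$. In particular, the square matrix $G$ is invertible.

Put $N_a(o,s)=\mathbb O(o|s)\pi^b(a|s)$ and $N_a'(o,t)=\mathbb O'(o|t)\pi'^{\,b}(a|t,o,\gamma_1)$. Define the linear map
$$\Psi_a(v)(o,y)=\sum_t(Gv)(t)N_a'(o,t)F_a'(y|t)-\sum_sv(s)N_a(o,s)F_a(y|s).$$
Equality of the logged laws and Assumption 3.2 give $\sum_a\|\Psi_a(b(\gamma_i))\|_1\le\rho_m$ for each $i$. Expanding $e_s$ in the basis $b(\gamma_i)$ gives
$$\sum_a\|\Psi_a(e_s)\|_1\le\rho_m/\underline\Lambda_{h,m}\le\eta .\tag{10}$$

Summing $\Psi_a(e_s)$ over $y$ shows that $\|N_a'G-N_a\|\le\eta$. We also have $\|N_av\|_1\ge\alpha p\|v\|_1$ and $\|G\|\le1/\alpha$. Since $G$ is onto, it follows that
$$\|N_a'z\|_1\ge\tfrac12\alpha^2p\,\|z\|_1\qquad\text{for all }z.\tag{11}$$

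Fix $s$ and put $z_{a,y}(t)=G(t,s)\big(F_a'(y|t)-F_a(y|s)\big)$. Then
$$N_a'z_{a,y}=\Psi_a(e_s)(\cdot,y)-F_a(y|s)\sum_{y'}\Psi_a(e_s)(\cdot,y').$$
By (10) and (11), $\sum_{a,y}\|z_{a,y}\|_1\le4\eta/(\alpha^2p)$. Because $\mathbb O'G=\mathbb O$, we have $\Delta(s,o,a)(y)=(\mathbb O'z_{a,y})(o)$. Therefore
$$\sum_{o,a}\|\Delta(s,o,a)\|_1\le\frac{4\eta}{\alpha^2p}.$$
Lemma 5.1, whose first term is zero here, gives the upper bound.

Finally, let $|\mathcal S|=2$. The stochastic matrix $[b(\gamma),b(\gamma')]$ has $|\det|=\|b(\gamma)-b(\gamma')\|_1/2$, and its inverse has norm at most $2/|\det|$. Hence $\underline\Lambda_{h,m}\ge\overline\Lambda_{h,m}/4$. Together with $\operatorname{rad}(M)\le H$, this shows that the lower bound is tight. ∎

## Appendix D: Proof of Proposition 3.4

A longer block determines a shorter one, so it suffices to take $k=1$. Fix $h$, $m$ and a window $x=(e_0,\dots,e_{m-1})$. Let $\gamma$ range over the records that precede the window, and fix one of them, $\gamma_0$. Let $B_i(\gamma)$ be the matrix of condition 2 at step $h-m+i$, for the entry $e_i$ and the record $(\gamma,e_0,\dots,e_{i-1})$.

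By Assumption 3.2, $B_i(\gamma)=B_i(\gamma_0)(I+Z_i)$ for a diagonal matrix $Z_i$ with $\|Z_i\|\le\rho_i/p$. Let $\bar B_i=B_{i-1}(\gamma_0)\cdots B_0(\gamma_0)$, with $\bar B_0=I$. By induction,
$$B_{m-1}(\gamma)\cdots B_0(\gamma)=\bar B_m\,(I+\bar B_{m-1}^{-1}Z_{m-1}\bar B_{m-1})\cdots(I+\bar B_0^{-1}Z_0\bar B_0)=:\bar B_m\big(I+Z(\gamma)\big).$$
Conditions 2 and 3 give
$$\|Z(\gamma)\|\le\exp\Big(\sum_i\rho_i\lambda^{-i}/p\Big)-1\le e^{c/4}-1\le c/2 .$$

Apply this product to the vector $\Pr_M(\gamma,\,S_{h-m}=\cdot)$, and sum over the records $\gamma$ that end in $w$. For the matrix $j_x(w,s)=\Pr_M(W_{h,m}=w,X_{h,m}=x,S_h=s)$, this gives
$$j_x=(j_0+\Xi)\,\bar B_m^\top,\qquad\|\Xi\|\le\|\Xi\|_1\le c/2,$$
where $j_0$ is the matrix of condition 1 at step $h-m$. If $j_0^+$ is its left inverse, then $R=(I+j_0^+\Xi)^{-1}j_0^+$ is a left inverse of $j_0+\Xi$ with $\|R\|\le2/c$.

Let $\omega(s)=\Pr_M(X_{h,m}=x,S_h=s)$. It is positive because $j_x$ has full column rank, and $\|\omega\|_1\le\frac32\|\bar B_m\|$. The matrix $U_x=j_x\operatorname{diag}(\omega)^{-1}$ has the left inverse $\operatorname{diag}(\omega)\bar B_m^{-\top}R$. Every entry of $\bar B_m^{-1}$ is at most $\|\bar B_m^{-1}\|$ in absolute value. So this left inverse has norm at most
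$$\|\omega\|_1\,\|\bar B_m^{-1}\|\cdot\frac2c\le\frac{3}{c\lambda^m}.\qquad∎$$
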